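\documentclass{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cset}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IM}{\mathrm{i}}
\newcommand{\rmD}{\mathrm{d}}
\newcommand{\bhat}{\boldsymbol{\hat\beta}}
\newcommand{\ahat}{\boldsymbol{\hat\alpha}}
\newcommand{\zhat}{\boldsymbol{\hat\zeta}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of amplitude convergence for random Fourier features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network $x\mapsto\sum_{k=1}^K\hat\zeta_ke^{\IM\omega_k\cdot x}$ is fitted to a function $f$ by regularized least squares. The adaptive Metropolis method of Kammonen, Kiessling, Plech\'a\v{c}, Sandberg and Szepessy is motivated by their result that the mollified amplitude measure $\sum_k\hat\zeta_k\delta_{\omega_k}$ recovers the Fourier transform of $f$ in $L^1$ as $K\to\infty$. This note proves that result with three elementary inequalities and dominated convergence. The minimizer is compared with the network obtained by rounding every frequency of $f$ to the nearest $\omega_k$. No subsequences, compactness theorems or limit equations are needed. Two of the original hypotheses, uniform decay of the amplitudes and differentiability of the Fourier transform of the data density, turn out to be unnecessary.
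\end{abstract}

\maketitle

\section{Introduction}

Let $(x,y)\in\R^d\times\R$ be a random data point, where $x$ has the probability distribution $\rho$ and $y=f(x)+\xi$, with $\E[\xi\,|\,x]=0$ and $\E[\xi^2]=\sigma_\xi^2<\infty$. Throughout, the target $f$ is continuous, and both $f$ and its Fourier transform $\hat f(\omega)=(2\pi)^{-d/2}\int f(x)e^{-\IM\omega\cdot x}\,\rmD x$ are integrable. Thus
\begin{equation}\label{eq:f}
f(x)=\int_{\R^d}g(\omega)e^{\IM\omega\cdot x}\,\rmD\omega\,,\qquad g:=(2\pi)^{-d/2}\hat f\,.
\end{equation}
In the random Fourier features method, cf.\ \cite{RR}, one draws frequencies $\omega_1,\dots,\omega_K$ from a density $p$ and fits the amplitudes $\bhat\in\cset^K$ of the network $\beta(x)=\sum_{k=1}^K\hat\beta_ke^{\IM\omega_k\cdot x}$. For a fixed Tikhonov parameter $\lambda\ge0$, the risk at given frequencies is
\begin{equation}\label{eq:risk}
\E_{x,y}\big[|\beta(x)-y|^2\big]+\lambda|\bhat|^2=J_K(\bhat)+\sigma_\xi^2\,,\qquad
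J_K(\bhat):=\|\beta-f\|_\rho^2+\lambda|\bhat|^2\,.
\end{equation}
Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$. We write $\|\cdot\|_1$ for the norm of $L^1(\R^d)$.

The standard bound on this risk is smallest when $p$ is proportional to $|\hat f|$, which is unknown. Kammonen, Kiessling, Plech\'a\v{c}, Sandberg and Szepessy \cite{KKPSS} therefore use the fitted amplitudes $\hat\zeta_k$ in a Metropolis test. The central result behind their algorithm, \cite[Proposition~3.1]{KKPSS}, says that these amplitudes recover the Fourier transform: for mollifiers $\phi_\varepsilon$, and under assumptions recalled in Section~\ref{sec:amp},
\begin{equation}\label{eq:main}
\lim_{\varepsilon\to0+}\,\lim_{K\to\infty}\,\sum_{k=1}^K\hat\zeta_k\,\phi_\varepsilon(\cdot-\omega_k)=g\qquad\text{in }L^1(\R^d)\,.
\end{equation}
(The constant $(2\pi)^{-d/2}$ is omitted there; see Remark~\ref{rem:norm}.)

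Our aim is a simpler proof of \eqref{eq:main}. The argument in \cite{KKPSS} takes place in frequency space. It extracts a subsequence by Sobolev compactness, passes to the limit in the normal equations by Taylor expansion, extracts a further weakly convergent subsequence of measures, and solves the resulting convolution equation. We work instead with the residual $\zeta_K-f$ of the fitted network $\zeta_K$ and use two facts:
\begin{itemize}
\item[(a)] Rounding each frequency in \eqref{eq:f} to the nearest $\omega_k$ gives a network for which $J_K\to0$. The fitted network does at least as well, so its residual tends to zero.
\item[(b)] The mollified error in the amplitudes is the Fourier transform of the product of this residual and a fixed integrable function.
\end{itemize}
This route also avoids two delicate points in the original proof. Its convolution equation is used on all of $\R^d$, although denseness of the frequencies gives it directly only on $\supp p$, and its final inversion is stated for data densities in the Schwartz class.

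The tools are classical. Lumping the mass of a measure onto nearby nodes is a standard way to construct competitors in discretized variational problems; see \cite{DP} for fine grid limits with a total variation penalty. Fact (b) is the familiar idea behind L\'evy's continuity theorem. The closest result outside \cite{KKPSS} that we know is in \cite{SII}, which proves weak convergence of ridge regression coefficients for periodic activations. That work assumes asymptotically uniform hidden parameters, and its penalty corresponds to $\lambda$ proportional to $K$, so its limit is biased. Resampling versions of the adaptive algorithm are introduced in \cite{KPST}. Their convergence is the subject of \cite{HKPSSST}, whose proofs we have not been able to consult. We know of no other proof of \cite[Proposition~3.1]{KKPSS}.

Section~\ref{sec:p} records the other two theorems of \cite{KKPSS}, the error bound and the optimal density, with their standard proofs. Section~\ref{sec:amp} contains the new proof of \eqref{eq:main}, which does not depend on Section~\ref{sec:p}.

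\section{Optimal sampling density}\label{sec:p}

Nothing in this section is new. The rate is the Monte Carlo estimate associated with \cite{Barron,Jones}, and the choice of density is classical importance sampling.

\subsection{Monte Carlo approximation rate}
For a probability density $p$, set
\[
V(p):=\int_{\{g\ne0\}}\frac{|g(\omega)|^2}{p(\omega)}\,\rmD\omega\in[0,\infty]\,.
\]

\begin{theorem}\label{thm:rate}
Let $\omega_1,\dots,\omega_K$ be independent with density $p$, where $p>0$ almost everywhere on $\{g\neq0\}$, and let $X_k(x):=g(\omega_k)e^{\IM\omega_k\cdot x}/p(\omega_k)$. Then $K^{-1}\sum_kX_k(x)$ has mean $f(x)$ and variance $(V(p)-|f(x)|^2)/K$, and
\begin{equation}\label{eq:rate}
\E\Big[\min_{\bhat\in\cset^K}J_K(\bhat)\Big]\le\frac{1+\lambda}{K}\,V(p)\,.
\end{equation}
\end{theorem}

\begin{proof}
The $X_k(x)$ are independent with mean $f(x)$ and $\E|X_k(x)|^2=V(p)$, which gives the mean and the variance. Their average is a network whose amplitude vector has expected squared norm $V(p)/K$. Inserting this network into $J_K$ gives \eqref{eq:rate}.
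\end{proof}

By \eqref{eq:risk}, the bound for noisy data follows on adding $\sigma_\xi^2$ to both sides.

\subsection{Sampling with minimal variance}

\begin{theorem}
If $f\ne0$, the unique minimizer of $V$ is $p_*=|\hat f|/\|\hat f\|_1$.
\end{theorem}

\begin{proof}
If $V(p)<\infty$, then $p>0$ almost everywhere on $\{g\ne0\}$, and $V(p)=\|g\|_1^2+\Var\big[|g(\omega_1)|/p(\omega_1)\big]$. The variance vanishes exactly when $p$ is proportional to $|g|$ almost everywhere.
\end{proof}

\section{Limiting behavior of the amplitudes}\label{sec:amp}

Fix a sequence $\{\omega_k\}_{k=1}^\infty$. For each $K$, let $\zhat_K=(\hat\zeta_1,\dots,\hat\zeta_K)$ be any solution of the normal equations
\begin{equation}\label{eq:normal}
\int_{\R^d}\big(\zeta_K(x)-f(x)\big)e^{-\IM\omega_\ell\cdot x}\,\rho(\rmD x)+\lambda\hat\zeta_\ell=0\,,\qquad\ell=1,\dots,K\,,
\end{equation}
where $\zeta_K(x):=\sum_{k=1}^K\hat\zeta_ke^{\IM\omega_k\cdot x}$ and the dependence of $\hat\zeta_k$ on $K$ is suppressed. These equations say that the gradient of the convex function $J_K$ vanishes, so $\zhat_K$ minimizes $J_K$. The amplitude measure is
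\[
\hat Z_K:=\sum_{k=1}^K\hat\zeta_k\,\delta_{\omega_k}\,.
\]
In \cite{KKPSS} the same measure is written in terms of $\hat z_k=Kp(\omega_k)\hat\zeta_k$. We use three of the assumptions of that paper and keep their labels:
\begin{itemize}
\item[(A1)] $\sum_{k=1}^K|\hat\zeta_k|\le C$, with $C$ independent of $K$;
\item[(A3)] $\supp\hat f\subset\supp p\subset\mathcal U$ for a bounded open set $\mathcal U\subset\R^d$;
\item[(A4)] the closure of $\{\omega_k\}_{k=1}^\infty$ is $\supp p$.
\end{itemize}
We do not need its assumption (A2), that $\max_{k\le K}|\hat\zeta_k|\to0$. Nor do we need $\rho$ to have a density or to satisfy $\hat\rho\in C^1$.

\begin{proposition}\label{prop:main}
Assume \textup{(A1)}, \textup{(A3)}, \textup{(A4)} and $\supp\rho=\R^d$. Then, for every $\phi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:inner}
\lim_{K\to\infty}\|\hat Z_K*\phi-g*\phi\|_1=0\,.
\end{equation}
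In particular, \eqref{eq:main} holds for any smooth $\phi_\varepsilon\ge0$ with integral one and support in $\{|\omega|\le\varepsilon\}$.
\end{proposition}

\begin{proof}
Let $r_K:=\zeta_K-f$.

\smallskip
{\it Step 1: $r_K\to0$ in $L^2(\rho)$.}
Assign each $\omega\in\R^d$ to the nearest of $\omega_1,\dots,\omega_K$, with ties going to the least index, and call that point $\pi_K(\omega)$. By (A3) and (A4), $\pi_K(\omega)\to\omega$ for every $\omega\in\supp g$. Let $\hat\alpha_k$ be the integral of $g$ over the set assigned to the index $k$. The network with amplitudes $\ahat$ is $x\mapsto\int g(\omega)e^{\IM\pi_K(\omega)\cdot x}\,\rmD\omega$. Hence minimality, \eqref{eq:f} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:one}
\begin{split}
\|r_K\|_\rho^2+\lambda|\zhat_K|^2\le J_K(\ahat)
&\le\|g\|_1\iint\big|e^{\IM\pi_K(\omega)\cdot x}-e^{\IM\omega\cdot x}\big|^2\,|g(\omega)|\,\rmD\omega\,\rho(\rmD x)\\
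&\quad+\lambda\iint\mathbf 1_{\{\pi_K(\omega)=\pi_K(\omega')\}}\,|g(\omega)g(\omega')|\,\rmD\omega\,\rmD\omega'\,.
\end{split}
\end{equation}
The first integrand tends to zero everywhere. The second tends to zero outside the null set $\{\omega=\omega'\}$, because distinct points of $\supp g$ are eventually rounded to distinct frequencies. By dominated convergence, both integrals tend to zero.

\smallskip
{\it Step 2: $r_K\to0$ pointwise.}
Put $M:=C+\|g\|_1$ and $R:=\sup_{\omega\in\mathcal U}|\omega|$. All frequencies of $\zeta_K$ and $f$ lie in $\mathcal U$, so by (A1) the function $r_K$ is bounded by $M$ and is $RM$-Lipschitz. The ball $B$ with center $x$ and radius $\delta>0$ has $\rho(B)>0$. Averaging $|r_K(x)|\le RM\delta+|r_K(x')|$ over $x'\in B$ with respect to $\rho$ gives
\begin{equation}\label{eq:two}
|r_K(x)|\le RM\delta+\rho(B)^{-1/2}\,\|r_K\|_\rho\,.
\end{equation}
Let $K\to\infty$ and then $\delta\to0$.

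\smallskip
{\it Step 3: Fourier inversion.}
Write $\phi(\omega)=\int\Phi(x)e^{-\IM\omega\cdot x}\,\rmD x$ with a Schwartz function $\Phi$. By Fubini's theorem,
\[
(\hat Z_K*\phi-g*\phi)(\omega)=\int_{\R^d}\Phi(x)\,r_K(x)\,e^{-\IM\omega\cdot x}\,\rmD x\,.
\]
The left side vanishes outside the bounded set $\mathcal U+\supp\phi$, so
\begin{equation}\label{eq:three}
\|\hat Z_K*\phi-g*\phi\|_1\le\operatorname{vol}(\mathcal U+\supp\phi)\int_{\R^d}|\Phi(x)|\,|r_K(x)|\,\rmD x\,.
\end{equation}
This tends to zero by Step 2 and dominated convergence, which proves \eqref{eq:inner}. Finally, \eqref{eq:main} follows from $\|g*\phi_\varepsilon-g\|_1\le\sup_{|h|\le\varepsilon}\|g(\cdot-h)-g\|_1\to0$.
\end{proof}

As in \cite{KKPSS}, the result concerns mollified amplitudes for the population risk. It makes no claim about convergence of the Metropolis iteration itself.

\begin{remark}[Normalization]\label{rem:norm}
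The limit in \cite[Proposition~3.1]{KKPSS} is printed as $\hat f$. This is exact if the Fourier transform carries the factor $(2\pi)^{-d}$, since the transform of $f$ is then $g$. With the unitary convention it must be read as $(2\pi)^{-d/2}\hat f$. The Fourier form of the normal equations, \cite[(20)]{KKPSS}, likewise omits a constant. Taken literally, it is \eqref{eq:normal} with $(2\pi)^{d/2}\lambda$ in place of $\lambda$. Since $\lambda\ge0$ is arbitrary, Proposition~\ref{prop:main} covers both readings.
\end{remark}

\begin{remark}[Other mollifiers]
We have $\|\hat Z_K*\phi-g*\phi\|_1\le M\|\phi\|_1$, and $C_c^\infty(\R^d)$ is dense in $L^1(\R^d)$. Hence \eqref{eq:inner} holds for every integrable $\phi$, including the Gaussian kernel used in the introduction of \cite{KKPSS}.
\end{remark}

\begin{remark}[The role of (A1) and (A2)]
In \cite[Remark~3.3]{KKPSS} these assumptions are removed by changing the problem, through an additional penalty and a vanishing $\lambda$. The estimates above apply to the unchanged problem with fixed $\lambda>0$.

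First, Step 1 does not use (A1), and it gives $|\zhat_K|\to0$. So (A2) is a consequence of (A3) and (A4).

Second, suppose that the $\omega_k$ are independent with density $p$, that $V(p)<\infty$, that (A3) holds and that $\supp\rho=\R^d$. Then \eqref{eq:inner} holds in expectation without (A1). Indeed, \eqref{eq:rate} gives $\E\|r_K\|_\rho\to0$ and
\[
\E\sum_{k=1}^K|\hat\zeta_k|\le\big(K\,\E|\zhat_K|^2\big)^{1/2}\le\Big(\frac{1+\lambda}{\lambda}\,V(p)\Big)^{1/2}.
\]
Replace $M$ by $\sum_k|\hat\zeta_k|+\|g\|_1$ and take expectations in $|r_K|\le M$ and in \eqref{eq:two}. It follows that $\E|r_K(x)|$ is bounded uniformly in $K$ and $x$, and tends to zero for each $x$. Taking expectations in \eqref{eq:three} and using dominated convergence gives $\E\|\hat Z_K*\phi-g*\phi\|_1\to0$.
\end{remark}

\end{document}
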